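\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\Sabs}[1]{\left\lceil #1 \right\rfloor}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Output Tracking under Bounded Well Fluxes\\ for a PDE--ODE Model of Induced Seismicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seismicity induced by well operations can be modelled by a diffusion PDE that drives a logistic ODE at each point of a reservoir. Guti\'errez-Oribio and Stefanou proved that a super-twisting controller makes the regional pressures and seismicity rates of this model track given references. Their theorem assumes bounded well fluxes and net injected volume, wells separated from the boundaries of the output regions, and regular data. We give a shorter proof under the same assumptions, using only textbook facts on Sobolev spaces and elliptic equations. The seismicity rate is estimated from one explicit formula, and the regional perturbations from an elementary moment bound for the heat flow. The closed loop then splits into planar systems, for which a two-term Lyapunov function gives finite-time or input-to-state stability, according to the exponent of the controller. The gain conditions are explicit, and the additional smallness condition on the uncertain control coefficient is no longer needed.
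\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many physical systems combine a field that spreads in space with a local response that evolves at each point. The field obeys a Partial Differential Equation (PDE), and the response an Ordinary Differential Equation (ODE). When only a few averages of such a system are regulated, the rest of the state acts on the tracking errors as a perturbation. A robust design requires a bound on this perturbation, which is itself produced by the control.

Induced seismicity is an instance of this problem. Injection and extraction change the pore pressure of a reservoir, and the pressure changes drive the seismicity rate (SR) \cite{Dieterich,SegallLu}. Feedback from a region-wise SR model to the well fluxes was proposed in \cite{GS0}. Guti\'errez-Oribio and Stefanou \cite{GS} then treated the point-wise model in up to three dimensions, with the Groningen gas field as their application. Their main result, \cite[Theorem~1]{GS}, bounds the uncertain control coefficient and the time derivative of the perturbation, and deduces stability of the tracking errors. Its proof, the only one we know, uses $L^2$--$L^\infty$ and Davies--Gaffney estimates for the heat semigroup \cite{Ouhabaz}, comparison arguments, and evolution equations for the spatial derivatives of a transformed SR. It ends by invoking the Multi-Input Multi-Output (MIMO) theorem of Moreno and Garc\'ia-Mathey \cite{MGM}, which adds a smallness condition on the uncertainty.

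The super-twisting algorithm \cite{Levant} has a large stability theory of its own. Strict Lyapunov functions were given in \cite{MorenoOsorio,SeeberHorn,CruzMoreno,Seeber}, and have recently been found by computer search \cite{Zapf}. Uncertain control coefficients were considered for generalized versions of the algorithm in \cite{Castillo,MorenoRios}.

In this work, we give a short proof of \cite[Theorem~1]{GS} under its original assumptions, which include bounds on the applied well fluxes. Three devices replace the tools listed above. First, all the SR estimates are read from the explicit formula for its reciprocal. Second, the effect of a well on distant points is bounded using an energy inequality and Taylor's formula. Third, the control coefficient is diagonal, so that one planar Lyapunov function proves all three stability statements. This last step also removes the smallness condition.

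Several ingredients are borrowed. From \cite{GS} we keep the mode-by-mode pressure estimate, the passage to a reciprocal variable, the diagonal form of the control coefficient, and the splitting of an observation into parts near to and far from a well, the far part having a kernel with integrable derivative. The linear equation for the reciprocal SR goes back to Dieterich \cite{Dieterich}; see \cite{Heimisson} for its integrated form. Our moment bound is Gaffney's weighted energy method \cite{Gaffney} with polynomial weights, followed by the classical Landau--Kolmogorov interpolation argument. The $L^\infty$ bound uses Stampacchia's truncation \cite{Stampacchia}. Our Lyapunov function measures the distance to a nullcline, as those of \cite{CruzMoreno} do, and in the discontinuous case it is of the piecewise type used in \cite{Seeber}.

Section~\ref{sec:problem} recalls the model and the assumptions. Section~\ref{sec:control} describes the controller and states the theorem. Section~\ref{sec:comparison} compares the two proofs, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}.

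\medskip
\noindent\textbf{Notation:} The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, and $\mathbb I_m$ for the identity matrix. The norm of $L^p(V)$ is $\|\cdot\|_p$, and the inner product of $L^2(V)$ is $\langle\cdot,\cdot\rangle$. A set $E$ has measure $|E|$ and indicator function $\chi_E$. Signed powers $\Sabs{z}^{\gamma}=|z|^\gamma\sign(z)$ act on vectors entry by entry.

\section{Problem Statement}
\label{sec:problem}

The reservoir is a bounded, connected Lipschitz domain $V\subset\mathbb R^{n_d}$, with $n_d\in\{1,2,3\}$. Its diffusivity is $\Lambda(x)=k(x)/(\beta\eta(x))$, where $k$ is the permeability matrix, $\eta$ the viscosity and $\beta>0$ the compressibility. Let $A=-\nabla\cdot(\Lambda\nabla\,\cdot\,)$ with no-flux boundary conditions. That is, $A$ is the self-adjoint operator on $L^2(V)$ associated with the form
\[
 \langle Av,\varphi\rangle=\int_V\Lambda\nabla v\cdot\nabla\varphi\,dV,\qquad v\in D(A),\quad\varphi\in H^1(V).
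\]
The pressure change $u(x,t)$ and the SR density $R(x,t)>0$ satisfy
\begin{align}
 u_t&=-Au+\sum_{j=1}^n b_jQ_j(t), & u(0)&=u^0,\label{eq:diff}\\
 R_t&=R\left\{s\gamma_1(x)u_t-\gamma_2(x,t)\left[R-R^*(x)\right]\right\}, & R(0)&=R^0.\label{eq:SR}
\end{align}
Here $Q_j$ is the flux of well $j$, which acts on a region $V_j^*\subset V$ of positive measure through $b_j=\chi_{V_j^*}/(\beta|V_j^*|)$. The sign $s\in\{-1,1\}$ is known, and $R^*$ is the background SR. As in \cite{GS}, we consider solutions defined for all $t\geq0$. Equation \eqref{eq:diff} holds in the mild sense, and \eqref{eq:SR} holds as an ODE for almost every $x$.

The outputs are averages over $m=m_u+m_R$ regions $E_i\subset V$,
\[
 y_i=\frac1{|E_i|}\int_{E_i}u\,dV\quad(i\leq m_u),\qquad
 y_i=\frac1{|E_i|}\int_{E_i}R\,dV\quad(i>m_u).
\]
We call these sets pressure regions and SR regions, respectively. Each $y_i$ has to track a reference $r_i(t)$. The assumptions are those of \cite{GS}.

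\begin{assumption}\label{A1}
For all $t\geq0$, the applied fluxes satisfy $\|Q(t)\|\leq L_Q$ and $\bigl|\int_0^t\sum_jQ_j(\tau)\,d\tau\bigr|\leq L_{\rm net}$.
\end{assumption}

\begin{assumption}\label{A2}
The functions $r_i$, $\dot r_i$ and $\ddot r_i$ are bounded.
\end{assumption}

\begin{assumption}\label{A3}
The matrix $k$ is symmetric, bounded and uniformly positive definite. The functions $\eta,\gamma_1,\gamma_2,R^*$ lie between positive constants, and $\partial_t\gamma_2$ is bounded. Each $V_j^*$ contained in an SR region $E_i$ has a Lipschitz neighborhood $U_j$, with $\dist(V_j^*,\partial U_j)>0$ and $\overline{U_j}\subset E_i$, such that $k/\eta\in W^{1,\infty}(U_j)$ and $\gamma_1$, $R^*$, $\gamma_2(\cdot,t)$ are bounded in $H^2(U_j)$ uniformly in $t$.
\end{assumption}

\begin{assumption}\label{A4}
The sets $E_i$ are pairwise disjoint, and each set $\mathcal I_i=\{j:V_j^*\subset E_i\}$ is nonempty. If $j\notin\mathcal I_i$, then $V_j^*\cap E_i=\emptyset$. Every $V_j^*$ is at a positive distance from $\partial V$ and from every $\partial E_i$.
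\end{assumption}

\begin{assumption}\label{A5}
Both $u^0$ and the initial rate $u^1:=-Au^0+\sum_jb_jQ_j(0)$ belong to $D(A)$. The initial SR is positive and bounded on $V$. On each $U_j$, it belongs to $H^2(U_j)$ and has a positive lower bound.
\end{assumption}

\begin{remark}
In \cite{GS}, Assumption~\ref{A5} is written for the mean-zero parts of $u^0$ and $u^1$. This is equivalent, because constants belong to $D(A)$. By the \emph{data} we mean the regions, the coefficients, the fields $u^0,u^1,R^0$ and the bounds in Assumptions~\ref{A1}--\ref{A5}.
\end{remark}

\section{Output Feedback Tracking Control}
\label{sec:control}

Given positive nominal values $\beta_0$, $\gamma_{1_0}$ and $R_0^*$, the tracking errors are
\[
 \sigma_i=y_i-r_i\quad(i\leq m_u),\qquad
 \sigma_i=\frac{s}{\gamma_{1_0}R_0^*}(y_i-r_i)\quad(i>m_u).
\]
Both kinds of error satisfy $\dot\sigma_i=\langle w_i,u_t\rangle-f_i$, where
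\begin{equation}
\begin{aligned}
 w_i&=\frac{\chi_{E_i}}{|E_i|}, & f_i&=\dot r_i &&(i\leq m_u),\\
 w_i&=\frac{\chi_{E_i}\gamma_1R}{\gamma_{1_0}R_0^*|E_i|}, &
 f_i&=\frac{s}{\gamma_{1_0}R_0^*}\Bigl[\dot r_i+\frac1{|E_i|}\int_{E_i}\gamma_2R(R-R^*)\,dV\Bigr] &&(i>m_u).
\end{aligned}
\label{eq:weights}
\end{equation}
Substituting \eqref{eq:diff}, we obtain
\begin{equation}
 \dot\sigma=\Psi(t)+B(t)Q,\qquad
 \Psi_i=-\langle w_i,Au\rangle-f_i,\qquad B_{ij}=\langle w_i,b_j\rangle.
 \label{eq:errordyn}
\end{equation}
The nominal input matrix $B_0\in\mathbb R^{m\times n}$ has entries $1/(\beta_0|E_i|)$ for $j\in\mathcal I_i$, and zero otherwise. With $B_0^+$ its Moore--Penrose inverse and $l\in[-1,0]$, the controller of \cite{GS} is
\begin{equation}
 Q=B_0^+\left[-K_1\Sabs{\sigma}^{\frac1{1-l}}+\nu\right],\qquad
 \dot\nu=-K_2\Sabs{\sigma}^{\frac{1+l}{1-l}}.
 \label{eq:Q}
\end{equation}
For $l=-1$, solutions are taken in the sense of Filippov \cite{Filippov}, so that $\Sabs{\sigma_i}^0$ may have any value in $[-1,1]$ when $\sigma_i=0$. Set
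\[
 G=BB_0^+,\qquad\bar\Psi=G^{-1}\Psi,\qquad\sigma_I=\nu+\bar\Psi .
\]
The closed loop becomes
\begin{equation}
 \dot\sigma=G(t)\left[-K_1\Sabs{\sigma}^{\frac1{1-l}}+\sigma_I\right],\qquad
 \dot\sigma_I=-K_2\Sabs{\sigma}^{\frac{1+l}{1-l}}+\dot{\bar\Psi}(t).
 \label{eq:closed}
\end{equation}

\begin{theorem}\label{th:main}
Let system \eqref{eq:diff}--\eqref{eq:SR} be driven by \eqref{eq:Q} on $[0,\infty)$, and let Assumptions~\ref{A1}--\ref{A5} hold. There are nominal values $\beta_0,\gamma_{1_0},R_0^*$ and constants $\delta_B,\delta$, all depending only on the data, such that $G$ is diagonal, $\bar\Psi$ is Lipschitz, and
\begin{equation}
 \|G(t)-\mathbb I_m\|\leq\delta_B<1\quad\text{for all }t,\qquad
 \|\dot{\bar\Psi}(t)\|\leq\delta<\infty\quad\text{for almost all }t.
 \label{eq:bounds}
\end{equation}
Take $L>0$ and positive numbers $\bar k_{1i},\bar k_{2i}$, and let
\begin{equation}
 K_1=L\diag(\bar k_{1i}),\qquad K_2=L^2\diag(\bar k_{2i}),\qquad
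 (1-\delta_B)\,\bar k_{1i}^2\geq13\,\bar k_{2i}\quad(1\leq i\leq m).
 \label{eq:gains}
\end{equation}
Then the origin of \eqref{eq:closed} has the following global properties.
\begin{enumerate}
 \item For $l=-1$, it is finite-time stable whenever $L^2\min_i\bar k_{2i}\geq24\,\delta$.
 \item For $-1<l<0$, it is input-to-state stable with input $\dot{\bar\Psi}$, and finite-time stable when $\dot{\bar\Psi}\equiv0$.
 \item For $l=0$, it is input-to-state stable with input $\dot{\bar\Psi}$, and exponentially stable when $\dot{\bar\Psi}\equiv0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}\label{rem:gains}
In \cite[Theorem~1]{GS}, stabilizing gains of the form $L\bar K_1$, $L^2\bar K_2$ are obtained when $\delta_B$ meets the smallness condition of \cite{MGM}. Condition \eqref{eq:gains} can be met for every $\delta_B<1$. Moreover, \eqref{eq:bounds} consists of exactly the two bounds through which \cite{GS} applies \cite{MGM}, and we prove them for the same range \eqref{eq:nominal} of nominal values. The gains supplied by \cite{MGM} therefore remain available too.
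\end{remark}

\section{Comparison and Limitations}
\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps in which the two proofs differ. We never differentiate $Q$, nor do we derive equations for the spatial derivatives of the SR.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.7cm}p{6.3cm}p{5.2cm}}
\toprule
Step & Proof in \cite{GS} & Present proof\\
\midrule
Pressure & Energy estimate, modal estimate, $L^2$--$L^\infty$ semigroup bound & Formula \eqref{eq:modal} and a truncation\\[3pt]
Seismicity rate & Two changes of variable, two comparison arguments, equations for the gradient and the Hessian & Formula \eqref{eq:explicit} and the chain rule\\[3pt]
Perturbation & Davies--Gaffney bounds, analyticity, separate differentiation of the near and far terms & Lemma~\ref{lem:kernel}, by an energy inequality and Taylor's formula\\[3pt]
Stability & MIMO theorem of \cite{MGM}, for small $\delta_B$ & Function \eqref{eq:lyap}, for every $\delta_B<1$\\
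\bottomrule
\end{tabular}
\caption{Tools used in the two proofs.}
\label{tab:comparison}
\end{table}

We also treat the wells one at a time. The near part of a pressure observation can then be taken constant. The common cutoff used in \cite{GS} calls for regularity of $k/\eta$ around the wells of the pressure regions as well, whereas Assumption~\ref{A3} provides it only in the SR regions.

The theorem has the same conditional character as the original. It concerns solutions that exist for all time and satisfy Assumption~\ref{A1}, and it does not assert that the feedback enforces this assumption. The constants $13$ and $24$ are conservative, and \eqref{eq:gains} does not cover the ratio $\bar k_{1i}^2/\bar k_{2i}\approx2$ used in the simulations of \cite{GS}. Finally, \cite{GS} also discusses Dirichlet boundary conditions and a controller with demand constraints. We do not reprove these variants. Under demand constraints the estimates of Appendices~\ref{app:diff}--\ref{app:pert} still apply, since they do not use the control law, but the control coefficient need not be diagonal.

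\section{Conclusions}
\label{sec:conclusion}

Under Assumptions~\ref{A1}--\ref{A5}, the perturbation in the tracking problem of \cite{GS} is Lipschitz because the bounded well fluxes reach it through kernels of bounded variation. This property follows from an explicit formula for the SR and an elementary estimate for the heat flow. Stability of the errors is then a planar question. One Lyapunov function settles it for all $l\in[-1,0]$ and all $\delta_B<1$, with the explicit gains of Theorem~\ref{th:main}.

\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:proof}

We bound in turn the pressure, the SR, the perturbation and the control coefficient, and then prove stability. The letters $c,C$ denote positive constants that depend only on the data and, from Appendix~\ref{app:pert} on, also on the nominal values. We use the following textbook facts, valid for $n_d\leq3$.

\begin{itemize}
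\item[(F1)] The space $H^1(V)$ embeds in $L^6(V)$, and compactly in $L^2(V)$ \cite{Adams}. Hence $A$ has an orthonormal eigenbasis $(e_k)_{k\geq0}$, with $e_0$ constant and eigenvalues $0=\lambda_0<\lambda_1\leq\lambda_2\leq\cdots$. We write $v_k=\langle v,e_k\rangle$.

\item[(F2)] If $O\Subset U\subset V$ are open and $\Lambda\in W^{1,\infty}(U)$, then $\|v\|_{H^2(O)}\leq C(\|v\|_2+\|Av\|_2)$ for $v\in D(A)$ \cite[Theorem~8.8]{GT}.

\item[(F3)] If $O$ is a finite union of balls, then $H^2(O)$ embeds in $L^\infty(O)\cap W^{1,4}(O)$ \cite{Adams}. By the product rule, $\|vw\|_{H^2(O)}\leq C\|v\|_{H^2(O)}\|w\|_{H^2(O)}$. By the chain rule, if $v$ takes its values in a compact interval $I$, then
\[
 \|F(v)\|_{H^2(O)}\leq C\|F\|_{C^2(I)}\bigl(1+\|v\|_{H^2(O)}\bigr)^2 .
\]
\end{itemize}

For each well $j$ in an SR region, fix a finite union of open balls $O_j$ with $\overline{V_j^*}\subset O_j\Subset U_j$, and a function $\zeta_j\in C_c^\infty(O_j)$ equal to one near $\overline{V_j^*}$.

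\subsection{Boundedness of the pressure}
\label{app:diff}

Set $Q(t)=Q(0)$ for $t<0$. For $k\geq1$, we solve $\dot u_k=-\lambda_ku_k+\sum_jb_{jk}Q_j$, where $b_{jk}=\langle b_j,e_k\rangle$, with the initial condition $\lambda_ku_k(0)=-u_k^1+\sum_jb_{jk}Q_j(0)$. This gives
\begin{equation}
 \lambda_ku_k(t)=-e^{-\lambda_kt}u^1_k+\sum_{j=1}^nb_{jk}\int_0^\infty\lambda_ke^{-\lambda_k\tau}Q_j(t-\tau)\,d\tau.
 \label{eq:modal}
\end{equation}
The right-hand side has modulus at most $|u_k^1|+L_Q\sum_j|b_{jk}|$, which is square summable. Thus $\|Au\|_2\leq C$, and $\|u_t\|_2\leq C$ by \eqref{eq:diff}. The mean of $u$ differs from its initial value by at most $L_{\rm net}/(\beta|V|)$, and the mean-zero part has norm at most $\|Au\|_2/\lambda_1$. Hence $\|u\|_2\leq C$.

For a point-wise bound, fix $t$. For $a\geq0$, let $v=\max\{u-a,0\}$, $\phi(a)=\int_Vv\,dV$ and $\mu(a)=|\{u>a\}|$. By (F1), ellipticity and H\"older's inequality,
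\[
 \|v\|_6^2\leq C\langle u+Au,v\rangle\leq C\|v\|_2\leq C\|v\|_6\,\mu^{1/3},
 \qquad\text{so}\qquad
 \phi\leq\|v\|_6\,\mu^{5/6}\leq C\mu^{7/6}.
\]
Therefore $\phi(0)\leq C$ and $\phi'=-\mu\leq-c\,\phi^{6/7}$ almost everywhere, which forces $\phi(a)=0$ for some $a\leq C$. The same argument applies to $-u$. Together with (F2), we have shown that
\begin{equation}
 \|u(t)\|_\infty+\|Au(t)\|_2+\|u_t(t)\|_2+\|u(t)\|_{H^2(O_j)}\leq C.
 \label{eq:ubound}
\end{equation}

\subsection{Boundedness of the seismicity rate}
\label{app:SR}

By \eqref{eq:SR}, the reciprocal SR solves the linear equation $(1/R)_t=-(s\gamma_1u_t+\gamma_2R^*)/R+\gamma_2$. Thus
\begin{equation}
\begin{gathered}
 \frac1{R(t)}=\frac{e^{-\Phi(t,0)}}{R^0}+\int_0^t\gamma_2(\tau)\,e^{-\Phi(t,\tau)}\,d\tau,\\
 \Phi(t,\tau)=s\gamma_1\left[u(t)-u(\tau)\right]+R^*\int_\tau^t\gamma_2(\tau')\,d\tau'.
\end{gathered}
\label{eq:explicit}
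\end{equation}
For $0\leq\tau\leq t$, Assumption~\ref{A3}, \eqref{eq:ubound} and (F3) give
\[
 c(t-\tau)-C\leq\Phi(t,\tau)\leq C(1+t-\tau)\ \text{ on }V,\qquad
 \|\Phi(t,\tau)\|_{H^2(O_j)}\leq C(1+t-\tau).
\]
The upper bound on $\Phi$ yields $1/R\geq ce^{-Ct}+c\int_0^te^{-C(t-\tau)}d\tau$, which is bounded away from zero. Hence $R\leq C$ on $V$, and then $\|R_t\|_2\leq C$ by \eqref{eq:SR}. The other two bounds and (F3) yield
\[
 \|e^{-\Phi(t,\tau)}\|_{H^2(O_j)}\leq C(1+t-\tau)^2e^{-c(t-\tau)}.
\]
The right-hand side is a bounded, integrable function of $t-\tau\geq0$. Since $1/R^0$ and $\gamma_2(\tau)$ are bounded in $H^2(O_j)$, formula \eqref{eq:explicit} gives $\|1/R\|_{H^2(O_j)}\leq C$. In particular, $c\leq1/R\leq C$ on $O_j$, so (F3) applies to $1/R$ with $F(v)=1/v$. Altogether,
\begin{equation}
 \|R(t)\|_\infty+\|R_t(t)\|_2+\|R(t)\|_{H^2(O_j)}\leq C,\qquad R(t)\geq c\ \text{ on }O_j.
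 \label{eq:Rbound}
\end{equation}

\subsection{Lipschitz continuity of the regional perturbations}
\label{app:pert}

By \eqref{eq:Rbound} and Assumptions~\ref{A2}--\ref{A3}, the maps $t\mapsto w_i(t)\in L^2(V)$ and $t\mapsto f_i(t)$ in \eqref{eq:weights} are bounded and Lipschitz. It follows that $B$ is bounded and Lipschitz and, by \eqref{eq:ubound}, that $\Psi$ is bounded. To prove that $\Psi$ is Lipschitz, it remains to treat $\langle w_i,Au\rangle$.

For a fixed $w\in L^2(V)$ and $\tau>0$, define
\[
 \mathcal K_j^w(\tau)=\langle w,Ae^{-\tau A}b_j\rangle=\sum_{k\geq1}\lambda_ke^{-\lambda_k\tau}\langle w,e_k\rangle\,b_{jk}.
\]
Termwise integration and the Cauchy--Schwarz inequality give
\begin{equation}
 \int_0^\infty|\mathcal K_j^w|\,d\tau\leq\|w\|_2\|b_j\|_2 .
 \label{eq:L1}
\end{equation}
Multiplying \eqref{eq:modal} by $\langle w,e_k\rangle$ and summing, we find
\begin{equation}
 \langle w,Au(t)\rangle=-\sum_{k\geq1}e^{-\lambda_kt}u_k^1\langle w,e_k\rangle+\sum_{j=1}^n\int_0^\infty\mathcal K_j^w(\tau)\,Q_j(t-\tau)\,d\tau.
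 \label{eq:conv}
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $\rho_j(x)=\dist(x,V_j^*)$, and let $w=v+\rho_j^{12}\tilde v$ with $v\in D(A)$ and $\tilde v\in L^2(V)$. Then
\[
 \int_0^\infty|(\mathcal K_j^w)'|\,d\tau\leq C\left(\|Av\|_2+\|\tilde v\|_2\right).
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_j$ and $h(\tau)=e^{-\tau A}b_j$. Then $(\mathcal K_j^w)'=-\mathcal K_j^{Av}-\langle\tilde v,\rho^{12}h''\rangle$, and \eqref{eq:L1} covers the first term. The eigenfunction expansion gives $\|h'''(\tau)\|_2\leq C\tau^{-3}$ for $\tau>0$, and $\|h''(\tau)\|_2\leq Ce^{-\lambda_1\tau/2}$ for $\tau\geq1$. It therefore suffices to bound $\|\rho^{12}h''(\tau)\|_2$ for $0<\tau\leq1$.

The function $\rho$ is bounded on $V$, with $|\nabla\rho|\leq1$. For $N=1,\dots,12$, test $h'=-Ah$ with $\rho^{2N}h$ and complete the square:
\[
 \frac12\frac{d}{d\tau}\|\rho^Nh\|_2^2
 =-\int_V\Lambda\nabla h\cdot\left(\rho^{2N}\nabla h+2N\rho^{2N-1}h\nabla\rho\right)dV
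 \leq C\|\rho^{N-1}h\|_2^2.
\]
Since $\|h\|_2\leq\|b_j\|_2$ and $\rho\,h(0)=\rho\,b_j=0$, induction gives $\|\rho^Nh(\tau)\|_2^2\leq C\tau^N$. In particular, $\|\rho^{12}h(\tau)\|_2\leq C\tau^6$. By Taylor's formula, for $\varepsilon>0$,
\[
 \Bigl\|h''(\tau)-\frac{h(\tau+2\varepsilon)-2h(\tau+\varepsilon)+h(\tau)}{\varepsilon^2}\Bigr\|_2\leq C\varepsilon\tau^{-3}.
\]
Taking $\varepsilon=\tau^3\leq\tau$, we obtain $\|\rho^{12}h''(\tau)\|_2\leq C\tau^6\varepsilon^{-2}+C\varepsilon\tau^{-3}\leq C$.
\end{proof}

Fix an output $i$ and a time $t_0$, and put $w=w_i(t_0)$. For each well $j$, choose
\[
 v=\begin{cases}
 0,& j\notin\mathcal I_i,\\
 1/|E_i|,& j\in\mathcal I_i,\ i\leq m_u,\\
 \zeta_jw,& j\in\mathcal I_i,\ i>m_u.
 \end{cases}
\]
In the first two cases, $v$ is constant and $Av=0$. In the third, $v$ has compact support in $O_j$, where $\Lambda\in W^{1,\infty}$, and it is bounded in $H^2(O_j)$ by \eqref{eq:Rbound} and (F3). So $v\in D(A)$ and $\|Av\|_2\leq C$ in all cases. Moreover, $w-v$ vanishes on $\{\rho_j<c\}$. This follows from the separation in Assumption~\ref{A4} in the first two cases, and from the choice of $\zeta_j$ in the third. Hence $w-v=\rho_j^{12}\tilde v$ with $\|\tilde v\|_2\leq C$, and Lemma~\ref{lem:kernel} applies.

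Extend $\mathcal K_j^w$ by zero to $\tau\leq0$. As it vanishes at infinity, its total variation on $\mathbb R$ is at most $2\int_0^\infty|(\mathcal K_j^w)'|\,d\tau\leq C$. Consequently $\int_{\mathbb R}|\mathcal K_j^w(\tau+a)-\mathcal K_j^w(\tau)|\,d\tau\leq C|a|$ for all $a$, so each convolution in \eqref{eq:conv} has Lipschitz constant at most $CL_Q$. The first sum in \eqref{eq:conv} has Lipschitz constant at most $\|Au^1\|_2\|w\|_2$. These constants do not depend on $t_0$, and therefore
\[
\begin{split}
 \bigl|\langle w_i(t),Au(t)\rangle-\langle w_i(t_0),Au(t_0)\rangle\bigr|
 &\leq\|w_i(t)-w\|_2\|Au(t)\|_2+\bigl|\langle w,Au(t)-Au(t_0)\rangle\bigr|\\
 &\leq C|t-t_0|.
\end{split}
\]
Thus $\Psi$ is Lipschitz.

\subsection{Boundedness of the control coefficient}
\label{app:coeff}

The sets $\mathcal I_i$ are nonempty and disjoint. Hence $(B_0^+)_{ji}=\beta_0|E_i|/\#\mathcal I_i$ for $j\in\mathcal I_i$, and the other entries vanish. Since $B_{ij}=0$ for $j\notin\mathcal I_i$, we get $G=\diag(g_i)$, where
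\[
 g_i=\frac{\beta_0}{\beta}\quad(i\leq m_u),\qquad
 g_i=\frac{\beta_0H_i}{\beta\gamma_{1_0}R_0^*}\quad(i>m_u),\qquad
 H_i=\frac1{\#\mathcal I_i}\sum_{j\in\mathcal I_i}\frac1{|V_j^*|}\int_{V_j^*}\gamma_1R\,dV.
\]
By \eqref{eq:Rbound}, $0<H_m\leq H_i(t)\leq H_M$ for constants that do not depend on the nominal values. Choose any nominal values with
\begin{equation}
 0<\beta_0<2\beta,\qquad\gamma_{1_0}R_0^*>\frac{\beta_0H_M}{2\beta}.
 \label{eq:nominal}
\end{equation}
Then all $g_i(t)$ lie in a fixed compact subinterval of $(0,2)$, which is the first bound in \eqref{eq:bounds}. Each $\bar\Psi_i=\Psi_i/g_i$ is a quotient of bounded Lipschitz functions with denominator at least $1-\delta_B$. It is therefore Lipschitz, which is the second bound.

\subsection{Stability of the closed loop}
\label{app:stab}

As $G$, $K_1$ and $K_2$ are diagonal, \eqref{eq:closed} consists of $m$ planar systems. Fix one of them and drop its index. Let $k_1,k_2$ be its gains, $g$ its control coefficient and $d$ its component of $\dot{\bar\Psi}$. Put
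\[
 \alpha=1-l\in[1,2],\qquad \xi=\Sabs{\sigma}^{1/\alpha},\qquad z=\sigma_I/k_1,\qquad\kappa=k_2/k_1.
\]
The system and condition \eqref{eq:gains} give
\[
 \dot\sigma=k_1g\,(z-\xi),\qquad\dot z=-\kappa\Sabs{\xi}^{2-\alpha}+d/k_1,\qquad k_1g\geq13\kappa.
\]
Consider
\begin{equation}
 \mathcal V=\bigl|\sigma-\Sabs{z}^\alpha\bigr|+2|z|^\alpha .
 \label{eq:lyap}
\end{equation}
With $M=\max\{|\xi|,|z|\}$, the triangle inequality gives $M^\alpha\leq\mathcal V\leq4M^\alpha$.

Along a solution, $\mathcal V$ is locally absolutely continuous. Recall that an absolutely continuous function has zero derivative almost everywhere on its zero set, and note that $\sigma-\Sabs{z}^\alpha$ has the sign of $\xi-z$. Hence, for almost every $t$,
\[
 \dot{\mathcal V}=-k_1g\,|\xi-z|-\theta\kappa\Sabs{z}^{\alpha-1}\Sabs{\xi}^{2-\alpha}+\theta\Sabs{z}^{\alpha-1}d/k_1,
\]
where $\theta=\alpha\left[2-\sign(z)\sign(\xi-z)\right]\in[1,6]$.

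If $|\xi-z|\geq M/2$, the first two terms add up to at most $-13\kappa M/2+6\kappa M=-\kappa M/2$. This case includes $\xi=0$, whatever the value of $\Sabs{\xi}^0$ in $[-1,1]$. If $|\xi-z|<M/2$, then $\xi$ and $z$ have the same sign and both have modulus greater than $M/2$, so the second term alone is at most $-\kappa M/2$. In both cases $\dot{\mathcal V}\leq-\kappa M/2+6M^{\alpha-1}|d|/k_1$. Consequently,
\begin{equation}
 24|d|\leq k_2M^{2-\alpha}\quad\Longrightarrow\quad
 \dot{\mathcal V}\leq-\frac{\kappa}{4}M\leq-\frac{\kappa}{16}\mathcal V^{1/\alpha}.
 \label{eq:decrease}
\end{equation}

For $l=-1$ we have $\alpha=2$ and $k_2\geq24\delta$, and we set $\mathcal V_*=0$. For $l>-1$ we set
\[
 \mathcal V_*=4\left(24\|d\|_{L^\infty(0,\infty)}/k_2\right)^{\alpha/(2-\alpha)}.
\]
In either case, the premise of \eqref{eq:decrease} holds for almost every $t$ with $\mathcal V>\mathcal V_*$. Thus $\mathcal V$ cannot leave $[0,\mathcal V_*]$, and it obeys the differential inequality in \eqref{eq:decrease} until it enters this interval. Integration gives $\mathcal V(t)\leq\max\{\omega(t),\mathcal V_*\}$, where
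\[
 \omega(t)=\begin{cases}
 \max\Bigl\{\mathcal V(0)^{\frac{\alpha-1}{\alpha}}-\dfrac{(\alpha-1)\kappa t}{16\alpha},\,0\Bigr\}^{\frac{\alpha}{\alpha-1}},& -1\leq l<0,\\[8pt]
 \mathcal V(0)\,e^{-\kappa t/16},& l=0.
 \end{cases}
\]
Since $M^\alpha\leq\mathcal V\leq4M^\alpha$, this estimate is finite-time stability for $l=-1$, and input-to-state stability for $l>-1$. When $d\equiv0$ we have $\mathcal V_*=0$, which gives finite-time stability for $-1<l<0$ and exponential stability for $l=0$. Applying this to each of the $m$ planar systems completes the proof. \qed

\end{document}
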